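\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\hS}{\hat{\Sigma}}

\begin{document}

\title{Two-Encoder Gaussian Rate-Distortion-Perception Tradeoff: Berger--Tung Coding Is Optimal Above Half a Bit per Encoder, but Not at All Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated scalar Gaussian sources are compressed by separate encoders. The decoder must keep the total squared error small, and must keep the joint law of its two outputs close to that of the sources in Kullback-Leibler divergence or Wasserstein-2 distance. We determine the optimal tradeoff among sum rate, distortion and perception. We also determine the tradeoff for every rate pair in which both rates are at least half a bit. In both cases Gaussian Berger--Tung coding is optimal, for every covariance matrix and perception level. Without a perception constraint that scheme is optimal at all rate pairs. We show that this is no longer true: if one rate is fixed and positive, the other tends to zero, and the perception constraint is active in the limit, the scheme is strictly suboptimal for every nonzero correlation. We find the optimal first-order behavior in this regime. For perfect perception and correlation close to one, there are rate pairs at which a code with modulo structure beats every mixture of Gaussian test channels.
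\end{abstract}

\section{Introduction}

The rate-distortion-perception (RDP) function of Blau and Michaeli \cite{BM} describes lossy compression when the reconstruction must also resemble the source in distribution. It was evaluated for scalar Gaussian sources in \cite{ZQCK}. Qian \emph{et al.} \cite{Qian} solved the Gaussian vector case under both the Kullback-Leibler (KL) divergence and the Wasserstein-2 distance; see also \cite{SSK}. Their main structural finding is that active distortion and perception constraints force a positive rate on every eigendirection, however weak. Later work treats limited common randomness \cite{Qu,Wang26} and the worst-case property of Gaussian sources \cite{Zou}. Side information \cite{HG} and the Gray--Wyner network \cite{GW} have also been studied, and \cite{CK} is a recent overview.

In these problems a single encoder sees everything that is to be reconstructed. When the components are recorded at different places, as with two cameras viewing one scene, the eigendecomposition used in \cite{Qian} cannot be applied, yet the outputs should still be realistic jointly. For finite alphabets, \cite{APP} gives bounds for a related distributed synthesis problem. We know of no earlier exact result for two Gaussian encoders under a joint perception constraint.

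Without perception, this is the quadratic Gaussian two-encoder problem. Oohama \cite{O97} and Wagner, Tavildar and Viswanath \cite{WTV} showed that the quantize-and-bin scheme of Berger and Tung \cite{Berger,Tung} with Gaussian test channels achieves the whole rate region. For positively correlated sources, \cite{WTV} also covers the reproduction of positive linear combinations. Differences behave otherwise. There, lattice versions \cite{KP} of the K\"orner--Marton code \cite{KM} can do better, and the known converses are partial \cite{W11,YX}.

The finding of \cite{Qian} puts the perceptual problem on the difficult side of this divide. The weak eigendirection of a positively correlated pair is a difference, and perception gives it extra weight. We determine the effect of this weight for two scalar Gaussian sources with correlation $0<|\rho|<1$, total squared error, and either perception metric.
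\begin{enumerate}
\item Gaussian Berger--Tung coding attains the minimum sum rate at all distortion and perception levels (Theorem~\ref{thm:sum}).
\item It is optimal at every rate pair with $\min\{R_1,R_2\}\ge\frac12\log\frac{1+3|\rho|}{1+|\rho|}$. This threshold is below half a bit (Theorem~\ref{thm:pair}).
\item Some threshold is necessary. Let $R_1\to0$ with $R_2>0$ fixed and the perception constraint active at $R_1=0$. Then the scheme asymptotically needs $1+\rho^2e^{-2R_2}/(1-\rho^2)$ times the optimal $R_1$ (Theorem~\ref{thm:low}).
\item For perfect perception and $|\rho|$ close to one, there are rate pairs at which no mixture of Gaussian test channels is optimal (Theorem~\ref{thm:zero}).
\end{enumerate}
We do not obtain the exact tradeoff at general rate pairs below the threshold. The last item shows that it cannot be described by Gaussian test channels alone.

The proofs start from a reduction to a convex function of the error covariance matrix, which builds on the fixed-encoder analysis of \cite{FMM}. Our outer bound uses the auxiliary remote source of \cite{WTV} in the matrix form of \cite{WCW,O10}, where matching conditions for quadratic distortion are also developed. The new step is to show that the weight matrix created by perception meets such a condition under the rate assumptions above.

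Section~\ref{sec:model} sets up the problem and Section~\ref{sec:BT} reviews Berger--Tung coding. Section~\ref{sec:main} contains the results. Proofs are in the appendices.

Notation: Logarithms are natural. The symbol $\preceq$ is the positive semidefinite order, $I$ is the identity matrix, and $e_1,e_2$ are the coordinate vectors. Boldface denotes a block of $n$ samples, with one column per sample.

\section{System Model and Preliminaries}\label{sec:model}

Let $X(t)=(X_1(t),X_2(t))^T$ be i.i.d.\ $\N(0,\Sigma)$ with $\Sigma\succ0$ and correlation coefficient $\rho$. For $\rho=0$ the scheme of \cite{Qian} already encodes the components separately. Changing the sign of $X_2$ if needed, we assume $0<\rho<1$ and put
\[
\kappa=-(\Sigma^{-1})_{12}=\Sigma_{12}/\det\Sigma>0 .
\]
A seed $K$, independent of the source, is available to all terminals. Encoder $i$ sends $M_i=f_i(\bX_i,K)\in\mathcal M_i$, at rate $\frac1n\log|\mathcal M_i|$. The decoder computes $\hat\bX$ from $M=(M_1,M_2)$ and $K$. As in \cite{Qian}, the perception metric $\phi(P_X,P_{\hat X})$ is $D_{\rm KL}(P_{\hat X}\|P_X)$ or $W_2^2(P_X,P_{\hat X})$. It compares laws on $\mathbb R^2$, and $0\le P<\infty$ throughout.

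\begin{definition}[Operational Tradeoff]
$D(R_1,R_2,P)$ is the infimum of $\limsup\frac1n\Ex\|\bX-\hat\bX\|^2$ over sequences of codes whose rates are asymptotically at most $(R_1,R_2)$ and which satisfy
\begin{equation}\label{eq:perc}
\frac1n\sum_{t=1}^n\phi(P_X,P_{\hat X(t)})\le P .
\end{equation}
We write $D_{\rm sum}(R,P)=\inf_{R_1+R_2=R}D(R_1,R_2,P)$.
\end{definition}

\begin{definition}[Error Matrices]
The error matrix of a pair of encoders is $E=\frac1n\Ex(\bX-\tilde\bX)(\bX-\tilde\bX)^T$, where $\tilde\bX=\Ex[\bX|M,K]$. The set $\mathcal E(R_1,R_2)$ consists of all limits of error matrices of encoders whose rates are asymptotically at most $(R_1,R_2)$.
\end{definition}

The set $\mathcal E(R_1,R_2)$ is compact. By concatenating codes, the triples $(R_1,R_2,E)$ with $E\in\mathcal E(R_1,R_2)$ form a convex set. We always write $Q=\Sigma-E=\frac1n\Ex\tilde\bX\tilde\bX^T$.

For $A,B\succeq0$ let $F(A,B)=\tr(A^{1/2}BA^{1/2})^{1/2}$. By \cite{OP}, this is the largest value of $\tr C$ for which $\left[\begin{smallmatrix}A&C\\C^T&B\end{smallmatrix}\right]\succeq0$, and $W_2^2(\N(0,A),\N(0,B))=\tr A+\tr B-2F(A,B)$. In particular $F$ is jointly concave and nondecreasing. For $2\times2$ matrices,
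\begin{equation}\label{eq:F}
F(A,B)^2=\tr AB+2\sqrt{\det A\det B}.
\end{equation}
Let $\mathcal S_P$ be the compact convex set of $\hS\succeq0$ with $\phi(P_X,\N(0,\hS))\le P$. For $0\preceq E\preceq\Sigma$ define
\begin{equation}\label{eq:Phi}
\Phi_P(E)=\min_{\hS\in\mathcal S_P}\big\{\tr\Sigma+\tr\hS-2F(\Sigma-E,\hS)\big\}.
\end{equation}
This function is continuous, convex and nondecreasing in $E$, and it is at least $\tr E$.

\section{Traditional Berger--Tung Coding}\label{sec:BT}

A Gaussian test channel is $U_i=\sqrt{b_i}X_i+Z_i$, where $b_1,b_2\ge0$ and the noises $Z_i$ are independent standard Gaussians. Its error matrix is $E_b=(\Sigma^{-1}+\diag b)^{-1}$. Put
\[
J=I(X;U_1,U_2)=\tfrac12\log\frac{\det\Sigma}{\det E_b},\qquad J_i=I(X_i;U_i)=\tfrac12\log(1+\Sigma_{ii}b_i).
\]
Note that $J\le J_1+J_2$. Let $\mathcal B(R_1,R_2)$ be the set of $b$ with
\begin{equation}\label{eq:BT}
J-J_2\le R_1,\qquad J-J_1\le R_2,\qquad J\le R_1+R_2 .
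\end{equation}
We call the point with $J_2=R_2$ and $J=R_1+R_2$ the \emph{corner} for $(R_1,R_2)$.

The Berger--Tung theorem \cite{Berger,Tung}, stated for matrix distortion in \cite{O10}, says that for each $b\in\mathcal B(R_1,R_2)$ some $E\in\mathcal E(R_1,R_2)$ satisfies $E\preceq E_b$. Conversely, the entropy power argument of \cite{O97}, applied conditionally on $K$, shows that each $E\in\mathcal E(R_1,R_2)$ satisfies
\begin{equation}\label{eq:d}
E_{ii}\ge d_i:=\Sigma_{ii}e^{-2R_i}(1-\rho^2+\rho^2e^{-2R_j}),\qquad\{i,j\}=\{1,2\}.
\end{equation}

Let $u=(1,-\Sigma_{12}/\Sigma_{22})^T$. The difference $u^TX$ is independent of $X_2$ and has variance $\sigma^2=\det\Sigma/\Sigma_{22}$. Define
\[
\chi(s)=\frac{1-\rho^2}{1-\rho^2+\rho^2e^{-2s}},\qquad q=1-e^{-2R_2},\qquad Q_0=q\,\frac{\Sigma e_2e_2^T\Sigma}{\Sigma_{22}},\qquad E_0=\Sigma-Q_0 .
\]
Here $E_0$ is the error matrix of the corner for $(0,R_2)$, and $Q_0u=0$. From $\Var(X_1|U_2)=\sigma^2/\chi(J_2)$ and $Q_b=\Sigma(\diag b)E_b$, Gaussian conditioning gives
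\begin{align}
e^{2(J-J_2)}&=1+\frac{b_1\sigma^2}{\chi(J_2)}=\frac1{1-b_1(E_b)_{11}},\label{eq:id1}\\
u^TQ_bu&=\sigma^2\chi(J_2)(1-e^{-2(J-J_2)}),\qquad \det Q_b=\Sigma_{22}(1-e^{-2J_2})\,u^TQ_bu.\label{eq:id2}
\end{align}

The Gaussian Berger--Tung distortion under a perception constraint is
\[
D_{\rm G}(R_1,R_2,P)=\min_{b\in\mathcal B(R_1,R_2)}\Phi_P(E_b).
\]
It reduces to a convex problem in one variable. For $R=R_1+R_2$ put
\[
\Delta=e^{-2R}\det\Sigma,\qquad m=\sqrt{\Delta+\kappa^2\Delta^2},\qquad E(t)=\begin{bmatrix}me^t&\kappa\Delta\\\kappa\Delta&me^{-t}\end{bmatrix},
\]
and let $T_R=\{t:E(t)\preceq\Sigma\}$.

\begin{proposition}\label{prop:arc}
The set $T_R$ is an interval, $\{E(t):t\in T_R\}=\{E_b:J=R\}$, and $\varphi(t)=\Phi_P(E(t))$ is convex on $T_R$. Moreover,
\begin{equation}\label{eq:DG}
D_{\rm G}(R_1,R_2,P)=\min\big\{\varphi(t):\log(d_1/m)\le t\le\log(m/d_2)\big\}.
\end{equation}
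On this range $J_i\ge R_i$ for both $i$, and its left endpoint is the corner.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:BT}.\end{IEEEproof}

The next outer bound follows the method of \cite{WTV,WCW,O10}. Call $a\in(0,\infty)^2$ \emph{admissible} if $a_1a_2=\kappa$. For such $a$, the matrix $(\Sigma^{-1}+aa^T)^{-1}$ is diagonal, say $\diag(v_1,v_2)$.

\begin{lemma}\label{lem:outer}
Every $E\in\mathcal E(R_1,R_2)$ is positive definite, and for every admissible $a$ there are $g_1,g_2>0$ with
\begin{align}
\diag(g_1,g_2)&\preceq(E^{-1}+aa^T)^{-1},\label{eq:o1}\\
(1+a^TEa)\,g_1g_2&\ge\Delta,\label{eq:o2}\\
(1+a^TEa)\,g_1&\ge(1+a^TE_0a)\,v_1e^{-2R_1}.\label{eq:o3}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:BT}.\end{IEEEproof}

\section{Two-Encoder Rate-Distortion-Perception Tradeoff}\label{sec:main}

All statements in this section hold for both perception metrics.

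\subsection{Reduction to the Error Matrix}

We first show that the encoders matter only through their error matrix.

\begin{theorem}\label{thm:red}
We have
\[
D(R_1,R_2,P)=\min_{E\in\mathcal E(R_1,R_2)}\Phi_P(E).
\]
With the shared seed, this value is achievable with an exactly i.i.d.\ Gaussian reconstruction. Under \eqref{eq:perc} alone, it is achievable with deterministic encoders and private randomness at the decoder.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:red}.\end{IEEEproof}

In particular $D\le D_{\rm G}$. Since $\Phi_P$ is convex, a code is optimal if it minimizes the weighted error $\tr WE$, where $W$ is the gradient of $\Phi_P$ at its own error matrix.

\begin{lemma}\label{lem:grad}
At each $E$ with $0\prec E\prec\Sigma$, the function $\Phi_P$ is differentiable, and its gradient $W$ satisfies
\begin{equation}\label{eq:W}
W\succeq I,\qquad WQW\preceq\Sigma .
\end{equation}
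Consequently $\Phi_P(E')-\Phi_P(E)\ge\tr(E'-E)$ whenever $0\preceq E\preceq E'\preceq\Sigma$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:grad}.\end{IEEEproof}

The weight $W$ is also the linear map that the optimal decoder applies to a Gaussian estimate. Thus \eqref{eq:W} says that the decoder expands the estimate, but never beyond the source covariance.

For $P=0$, \eqref{eq:F} shows that $W$ is a positive multiple of $\Sigma+\sqrt{\det\Sigma/\det Q}\,\operatorname{adj}Q$. A test channel with $b_1,b_2>0$ has $Q_{12}=\Sigma_{12}(1-e^{-2J})$, and \eqref{eq:id2} gives $\det Q<(1-e^{-2J})^2\det\Sigma$. Hence $W_{12}<0$, and the weight lies outside the class solved in \cite{WTV}.

\subsection{Minimum Sum Rate}

\begin{theorem}\label{thm:sum}
For all $R\ge0$ and $P\ge0$,
\[
D_{\rm sum}(R,P)=\min_{t\in T_R}\Phi_P(E(t)),
\]
and Gaussian Berger--Tung coding attains this value.
\end{theorem}
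\begin{IEEEproof}See Appendix~\ref{app:sum}.\end{IEEEproof}

The proof uses a property of the water levels of \cite{Qian}: the weaker eigendirection never receives the larger signal-to-noise ratio. An error matrix that favors the difference can therefore be moved toward the centralized optimum, at no cost, until a Gaussian test channel attains it.

For unit variances, symmetry and convexity give $t=0$. For example,
\[
D_{\rm sum}(R,0)=4-2\sqrt{(1+\rho)(1+\rho-m-\kappa\Delta)}-2\sqrt{(1-\rho)(1-\rho-m+\kappa\Delta)} .
\]
The theorem extends to vector observations that split into independent pairs.

\begin{corollary}\label{cor:par}
Let encoder $i$ observe $(X_{i1},\dots,X_{iL})$, where the pairs $(X_{1\ell},X_{2\ell})$ are independent and each is as in Section~\ref{sec:model}. Measure distortion and perception on $\mathbb R^{2L}$. The minimum distortion at sum rate $R$ is the minimum of $\sum_\ell D_{{\rm sum},\ell}(R^{(\ell)},P^{(\ell)})$ subject to $\sum_\ell R^{(\ell)}\le R$ and $\sum_\ell P^{(\ell)}\le P$.
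\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:sum}.\end{IEEEproof}

\subsection{Individual Rate Constraints}

\begin{theorem}\label{thm:pair}
Let $r_0=\frac12\log\frac{1+3\rho}{1+\rho}<\frac12\log2$. If $\min\{R_1,R_2\}\ge r_0$, then for every $P\ge0$,
\[
D(R_1,R_2,P)=D_{\rm G}(R_1,R_2,P),
\]
with $D_{\rm G}$ given by \eqref{eq:DG}.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:pair}.\end{IEEEproof}

\begin{corollary}
At every rate pair, Gaussian Berger--Tung coding matches the optimal distortion with at most $r_0$ extra rate per encoder. For target distortions at most $\frac12(1-\rho^2)\min_i\Sigma_{ii}$, it achieves the entire rate region for every $P$.
\end{corollary}
\begin{IEEEproof}
For the first claim, apply Theorem~\ref{thm:pair} at the rates $\max\{R_i,r_0\}$. For the second, $\Phi_P(E)\ge\tr E$ and \eqref{eq:d} force both rates to be at least $\frac12\log2$.
\end{IEEEproof}

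\subsection{Failure at Low Rate}

Fix $R_2>0$ and put $D_0=\Phi_P(E_0)$. We call the perception constraint \emph{active at $R_1=0$} if $Q_0\notin\mathcal S_P$. For the KL divergence this holds for every finite $P$, because $Q_0$ is singular. For the Wasserstein-2 distance it means $P<W_2^2(\N(0,Q_0),P_X)$.

\begin{theorem}\label{thm:low}
Let $R_2>0$, and let the perception constraint be active at $R_1=0$. There is a constant $c>0$ such that, as $r\to0$,
\begin{align*}
D(r,R_2,P)&=D_0-c\sqrt r+o(\sqrt r),\\
D_{\rm G}(r,R_2,P)&=D_0-c\sqrt{\chi(R_2)\,r}+o(\sqrt r).
\end{align*}
In particular $D<D_{\rm G}$ for all small $r>0$. For $P=0$, we have $c=2\det\Sigma\sqrt{2\Sigma_{22}/(\Sigma^3)_{22}}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:low}.\end{IEEEproof}

At $R_1=0$ the estimate has rank one. Perception then rewards information about the missing direction $u^TX$ at square-root order. The quantization error of encoder 2 masks this direction, which accounts for the factor $\chi(R_2)$. In the better code, encoder 1 spends its rate on a small random subspace of the time axis, and encoder 2 describes the same subspace finely. This nearly removes the masking, at a cost linear in $r$.

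\subsection{Perceptually Perfect Reconstruction}

For $P=0$ we examine whether combining several Gaussian test channels restores optimality. A \emph{mixture} at rates $(R_1,R_2)$ is a finite family $b^j\in\mathcal B(R_1^j,R_2^j)$ with probability weights $\alpha_j$ such that $\sum_j\alpha_jR_i^j\le R_i$ for both $i$. Taking infima over mixtures, define
\[
D_{\rm ts}(R_1,R_2)=\inf\sum_j\alpha_j\Phi_0(E_{b^j}),\qquad D_{\rm mix}(R_1,R_2)=\inf\Phi_0\Big(\sum_j\alpha_jE_{b^j}\Big).
\]
The first is ordinary time sharing. The second applies Theorem~\ref{thm:red} to the concatenated encoders. At $P=0$ we have $D\le D_{\rm mix}\le D_{\rm ts}\le D_{\rm G}$.

\begin{theorem}\label{thm:zero}
Let $P=0$ and fix $R_2>0$.
\begin{enumerate}
\item For every fixed $\Sigma$, as $r\to0$,
\[
D_{\rm ts}(r,R_2)=D_0-c\sqrt{\chi(R_2)r}+o(\sqrt r),\qquad D_{\rm mix}(r,R_2)=D_0-c\sqrt r+o(\sqrt r).
\]
\item Let $\Sigma_{11}=\Sigma_{22}=1$, $\epsilon=1-\rho^2$ and $r=\epsilon^2/\log(1/\epsilon)$. There are $C_1,C_2>0$, depending only on $R_2$, such that for all small $\epsilon$,
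\[
D_0-D_{\rm mix}(r,R_2)\le C_1r,\qquad D_0-D(r,R_2,0)\ge C_2r\sqrt{\log(1/\epsilon)} .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:zero}.\end{IEEEproof}

The improvements over $D_0$ in the second part are small in absolute terms, but their ratio is unbounded. With one encoder, a jointly Gaussian test channel is always optimal \cite[Th.~2]{Qian}. With two, a Gaussian output law remains optimal by Theorem~\ref{thm:red}, while Gaussian test channels do not.

\section{Conclusions}

For two correlated scalar Gaussian sources under a joint KL or Wasserstein-2 constraint, Gaussian Berger--Tung coding is optimal in sum rate and whenever both rates are at least half a bit. It is suboptimal when one rate is very small and perception is active, because the decoder then needs information about a difference of the sources. The exact tradeoff at general rate pairs with $\min\{R_1,R_2\}<r_0$ remains open.

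\appendices

\section{Proofs of Proposition~\ref{prop:arc} and Lemma~\ref{lem:outer}}\label{app:BT}

\subsection{Proof of Proposition~\ref{prop:arc}}

The matrices $E(t)$ are exactly the positive definite matrices with determinant $\Delta$ whose inverse has off-diagonal entry $-\kappa$. Thus $E(t)^{-1}-\Sigma^{-1}=\diag b$, where
\[
b_1=\frac{me^{-t}}\Delta-\frac{\Sigma_{22}}{\det\Sigma},\qquad b_2=\frac{me^{t}}\Delta-\frac{\Sigma_{11}}{\det\Sigma}.
\]
The condition $t\in T_R$ says $b\ge0$, which proves the first two claims. The map $t\mapsto E(t)$ is convex in the semidefinite order, and $\Phi_P$ is convex and nondecreasing. Hence $\varphi$ is convex.

Among the minimizers defining $D_{\rm G}$, choose one with $b_1+b_2$ largest. Suppose $J<R$. Then $(J-J_2)+(J-J_1)\le J<R$, so one of the first two constraints in \eqref{eq:BT} is slack, say the first. A small increase of $b_1$ increases neither $J-J_1$ nor $\Phi_P(E_b)$, a contradiction. So $J=R$, and \eqref{eq:BT} becomes $J_i\ge R_i$ for both $i$. By the formulas above, $J_2\ge R_2$ is equivalent to $me^t\ge d_1$, and $J_1\ge R_1$ to $me^{-t}\ge d_2$, with matching cases of equality.

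\subsection{Proof of Lemma~\ref{lem:outer}}

Consider encoders with rates $(R_1,R_2)$. Let $S(t)=a^TX(t)+Z(t)$, with independent standard Gaussian noise $Z(t)$. Given $\bS$, the blocks $\bX_1,\bX_2$ are independent, with per-sample variances $v_1,v_2$. They stay independent given $(\bS,M,K)$. So the error matrix of $\Ex[\bX|\bS,M,K]$ is diagonal, and we call it $\diag(g_1,g_2)$. The maximum entropy bound gives
\begin{equation}\label{eq:ent}
H(M_i|\bS,K)\ge\frac n2\log\frac{v_i}{g_i},\qquad h(\bS|M,K)\le\frac n2\log2\pi e(1+a^TEa).
\end{equation}
In particular $v_ie^{-2R_i}\le g_i\le v_i$, and $E\succeq\diag(g_1,g_2)\succ0$.

For $k\in\mathbb R^2$, the estimator $\tilde X+k(S-a^T\tilde X)$ has error matrix
\begin{equation}\label{eq:lin}
(I-ka^T)E(I-ka^T)^T+kk^T\succeq(E^{-1}+aa^T)^{-1},
\end{equation}
with equality at $k=Ea/(1+a^TEa)$. This choice gives \eqref{eq:o1}.

By conditional independence,
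\begin{align*}
n(R_1+R_2)&\ge H(M|K)=h(\bS)-h(\bS|M,K)+H(M_1|\bS,K)+H(M_2|\bS,K),\\
nR_1&\ge H(M_1|M_2,K)=h(\bS|M_2,K)-h(\bS|M,K)+H(M_1|\bS,K).
\end{align*}
The first line, \eqref{eq:ent} and $(1+a^T\Sigma a)v_1v_2=\det\Sigma$ give \eqref{eq:o2}.

For the second line, write $S=\eta X_2+Z'$ with $Z'$ Gaussian and independent of $X_2$. The conditional entropy power inequality gives
\[
\frac{e^{2h(\bS|M_2,K)/n}}{2\pi e}\ge\eta^2\Sigma_{22}e^{-2R_2}+\Var Z'=1+a^TE_0a ,
\]
and \eqref{eq:o3} follows. The bounds on $g_i$ let us pass to the limit along a subsequence.

\section{Proof of Theorem~\ref{thm:red}}\label{app:red}

\subsection{Converse}

Take a code with finite distortion, and let $\hS_t=\Ex\hat X(t)\hat X(t)^T$. As in \cite[Th.~2]{Qian}, replacing $P_{\hat X(t)}$ by $\N(0,\hS_t)$ does not increase $\phi$. For the KL divergence this is the maximum entropy property. For $W_2$, replace a coupling by the centered Gaussian pair with the same second moments. Both metrics are convex in the covariance matrix, so $\hS=\frac1n\sum_t\hS_t\in\mathcal S_P$.

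The averaged second-moment matrix of $(\tilde X(t),\hat X(t))$ is positive semidefinite. Therefore
\[
\tfrac1n\Ex\tr\bX\hat\bX^T=\tfrac1n\Ex\tr\tilde\bX\hat\bX^T\le F(Q,\hS),
\]
and the distortion is at least $\Phi_P(E)$. Now pass to a subsequence along which $E$ converges.

\subsection{Achievability with a Shared Seed}

Fix encoders of length $n_0$ with error matrix $E$, and a minimizer $\hS$ in \eqref{eq:Phi}. By continuity of $\Phi_P$, it suffices to approach $\Phi_P(E)$ at the same rates. We use a shared rotation, as \cite{TA} does for a source on the circle.

Let $n=kn_0$, and let the seed contain a uniformly distributed orthogonal $n\times n$ matrix $O$. The block $\bX O$ has the law of $\bX$ and is independent of $O$. Each encoder computes its own row of $\bX O$ and applies $k$ independent copies of the given code. Let $\bV$ be the resulting conditional mean of $\bX O$. By the law of large numbers, $\bV\bV^T/n\to Q$ in $L^1$.

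Write $\bV=(\bV\bV^T)^{1/2}H$, where $H$ has orthonormal rows and is a measurable function of $\bV$. Then $HO^T$ is uniform among $2\times n$ matrices with orthonormal rows. Let $T$ be an independent $2\times2$ Wishart matrix with identity scale and $n$ degrees of freedom. By the polar decomposition of a Gaussian matrix, $T^{1/2}HO^T$ has i.i.d.\ standard Gaussian entries.

The singular value decomposition of $Q^{1/2}\hS^{1/2}$ provides $A$ with $AA^T=\hS$ and $\tr AQ^{1/2}=F(Q,\hS)$. The decoder outputs $\hat\bX=AT^{1/2}HO^T$, whose columns are i.i.d.\ $\N(0,\hS)$. As $k\to\infty$,
\[
\tfrac1n\Ex\tr\hat\bX\bX^T=\tr\big(A\,\Ex[(T/n)^{1/2}]\,\Ex[(\bV\bV^T/n)^{1/2}]\big)\to F(Q,\hS).
\]
So the distortion tends to $\Phi_P(E)$.

\subsection{Achievability without a Shared Seed}

We combine cyclic shifts, as in \cite{Chen22}, with a flat orthogonal transform, as in \cite{ASAW}. The matrix $E$ is an average over $K$ of error matrices of deterministic encoders. A finite concatenation of such encoders approximates it, so we may assume that the given encoders are deterministic. Their conditional mean then takes finitely many values.

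Let $k$ be a power of two. Each encoder arranges its samples in a $k\times n_0$ array and multiplies every column by a normalized Hadamard matrix. It then applies the given code to row $j$, with positions cyclically shifted by $j$.

Each $\tilde X(t)$ is now $k^{-1/2}$ times a sum of $k$ independent, bounded, centered vectors, and its covariance tends to $Q$. By the central limit theorem, its law tends to $\N(0,Q)$ in $W_2$, uniformly in $t$. The decoder draws $\hat X(t)\sim\N(0,\hS)$ from an optimal coupling with $\tilde X(t)$. Then \eqref{eq:perc} holds, and the distortion tends to $\tr E+W_2^2(\N(0,Q),\N(0,\hS))=\Phi_P(E)$.

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

Let $\hS$ be a minimizer in \eqref{eq:Phi}. We check below that $\hS\succ0$. Let $W\succ0$ solve $WQW=\hS$. The gradients of $2F(Q,\hS)$ in $Q$ and in $\hS$ are $W$ and $W^{-1}$. Freezing $\hS$ in \eqref{eq:Phi} gives a smooth function that touches the convex function $\Phi_P$ from above at $E$. Hence $\Phi_P$ is differentiable there, with gradient $W$. It remains to prove \eqref{eq:W}.

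\subsection{Wasserstein-2 Distance, or $P=0$}

We use the interpolation of \cite{FMM}, allowing $Q$ to be singular for later use. Problem \eqref{eq:Phi} minimizes the $W_2$ distance to $\N(0,Q)$ over a ball of radius $\sqrt P$ around $P_X$. Let $Y\sim P_X$ and $w=W_2(\N(0,Q),P_X)>0$, and put
\[
V=\Sigma^{-1/2}(\Sigma^{1/2}Q\Sigma^{1/2})^{1/2}\Sigma^{-1/2},\qquad\theta=\max\{0,1-\sqrt P/w\}.
\]
The pair $(Y,VY)$ is the unique optimal coupling of $P_X$ and $\N(0,Q)$. By the triangle inequality and its equality case, the unique minimizer is
\begin{equation}\label{eq:geo}
\hS=\operatorname{Cov}\big(\theta Y+(1-\theta)VY\big)\preceq\theta\Sigma+(1-\theta)Q\preceq\Sigma .
\end{equation}
The square root is operator monotone, so $V\preceq I$. For $Q\succ0$ it follows that $\hS\succ0$ and $W=\theta V^{-1}+(1-\theta)I\succeq I$.

\subsection{KL Divergence with $P>0$}

Here $\hS\succ0$ because the divergence is finite. Slater's condition holds, so for some $\nu\ge0$,
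\begin{equation}\label{eq:kkt}
I-W^{-1}=\nu(\hS^{-1}-\Sigma^{-1}).
\end{equation}
Let $z$ be a unit eigenvector of $W^{-1}$ with eigenvalue $\lambda$. Since $\hS^{-1}=W^{-1}Q^{-1}W^{-1}$,
\[
\lambda+\nu\lambda^2z^TQ^{-1}z=1+\nu z^T\Sigma^{-1}z .
\]
As $Q^{-1}\succeq\Sigma^{-1}$, this forces $\lambda\le1$. Thus $W\succeq I$. If $\nu>0$, then \eqref{eq:kkt} gives $\hS\preceq\Sigma$. If $\nu=0$, then $\hS=Q\preceq\Sigma$.

For either metric, the last claim of the lemma follows from $W\succeq I$, convexity and continuity.

\section{Proofs of Theorem~\ref{thm:sum} and Corollary~\ref{cor:par}}\label{app:sum}

Each $E(t)$ with $t\in T_R$ is the corner for $(R-J_2,J_2)$, which proves achievability. The converse is trivial for $R=0$, so let $R>0$.

\subsection{The Centralized Optimum}

Let $\mathcal C=\{E:0\prec E\preceq\Sigma,\ \det E\ge\Delta\}$, a compact convex set. We claim that $\Phi_P$ has a minimizer $E^c$ on $\mathcal C$ with
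\begin{equation}\label{eq:cent}
\det E^c=\Delta,\qquad E^c_{12}\le\kappa\Delta .
\end{equation}

Let $D^c$ be the minimum. Any $E\in\mathcal C$ is the error matrix of a centralized Gaussian test channel of rate at most $R$. Following it by an optimal coupling gives distortion $\Phi_P(E)$. So the single-encoder RDP function at $(D^c,P)$ is at most $R$.

Let $\lambda_1\ne\lambda_2$ be the eigenvalues of $\Sigma$. By \cite[Ths.~3 and 5]{Qian}, that function equals $\frac12\sum_\ell\log(\lambda_\ell/\gamma_\ell)$ for an optimal solution whose error matrix $E^c$ and output covariance are diagonal in the eigenbasis of $\Sigma$, with entries $\gamma_\ell$ and $\hat\lambda_\ell$. Thus $E^c\in\mathcal C$ and $\Phi_P(E^c)\le D^c$, so $E^c$ is a minimizer. The strict monotonicity in Lemma~\ref{lem:grad} gives $\det E^c=\Delta$.

Put $s_\ell=1/\gamma_\ell-1/\lambda_\ell$. We show that the larger eigenvalue has the larger $s_\ell$. The rate is positive, so by \cite[Ths.~4 and 6, Cor.~1]{Qian} one of the following holds, with $\nu_1,\nu_2>0$ independent of $\ell$. We omit the index $\ell$.
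\begin{itemize}
\item The perception constraint is inactive and $\gamma=\min\{1/(2\nu_1),\lambda\}$. Then $s=\max\{0,2\nu_1-1/\lambda\}$ is nondecreasing in $\lambda$.
\item $P=0$ and $\gamma=2\lambda/(1+\sqrt{1+16\nu_1^2\lambda^2})$. Then $s=(\sqrt{1+16\nu_1^2\lambda^2}-1)/(2\lambda)$ is increasing in $\lambda$.
\item Both constraints are active, $\gamma<\lambda$, and $\tau:=2\nu_1\gamma=\sqrt{(\lambda-\gamma)/\hat\lambda}$. Moreover $\nu_1(1-\tau)$ equals $\nu_2(\sqrt{\lambda/\hat\lambda}-1)$ for $W_2$, and $\frac{\nu_2}2(1/\hat\lambda-1/\lambda)$ for KL.
\end{itemize}
In the last case put $x=1/(2\nu_1\lambda)$ and $y=s/(2\nu_1)>0$. Then $\tau=1/(x+y)$ and $\lambda/\hat\lambda=\tau/y$. The equations for $W_2$ and for KL become, respectively,
\[
\nu_1\Big(1-\frac1{x+y}\Big)+\nu_2\Big(1-\frac1{\sqrt{y(x+y)}}\Big)=0,\qquad 1-\frac{1-y}x+\nu_2\Big(x+y-\frac1y\Big)=0 .
\]
The first left side is strictly increasing in $x$ and in $y$. The second equation forces $y<1$, and on that range its left side is also strictly increasing in both variables. So a larger $\lambda$, that is, a smaller $x$, gives a larger $y$.

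Finally, $(E^c)^{-1}-\Sigma^{-1}$ equals $\frac{s_1-s_2}{\lambda_1-\lambda_2}\Sigma$ plus a multiple of $I$. Its off-diagonal entry $\kappa-E^c_{12}/\Delta$ is therefore nonnegative. This proves \eqref{eq:cent}.

\subsection{Converse for Theorem~\ref{thm:sum}}

Put $\mu_\pm(E)=\sqrt{E_{11}E_{22}}\pm E_{12}$, so that $\mu_+\mu_-=\det E$. Given $E\in\mathcal E(R_1,R_2)$ with $R_1+R_2=R$, choose the admissible $a$ with $a_1^2E_{11}=a_2^2E_{22}$. Then $a^TEa=2\kappa\mu_+$. Taking the determinant of \eqref{eq:o1}, and its quadratic form at $a$, gives
\[
g_1g_2\le\frac{\det E}{1+a^TEa},\qquad 2\kappa\sqrt{g_1g_2}\le a_1^2g_1+a_2^2g_2\le\frac{2\kappa\mu_+}{1+2\kappa\mu_+}.
\]
With \eqref{eq:o2}, these yield $E\in\mathcal C$ and $\mu_+^2\ge\Delta(1+2\kappa\mu_+)$. The latter says $\mu_+(E)\ge m+\kappa\Delta$.

We next find $E'\in\mathcal C$ with $\Phi_P(E')\le\Phi_P(E)$ and $\mu_\pm(E')\ge m\pm\kappa\Delta$. If $\mu_-(E)\ge m-\kappa\Delta$, take $E'=E$. Otherwise, note that \eqref{eq:cent} gives
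\[
\mu_-(E^c)=\sqrt{\Delta+(E_{12}^c)^2}-E^c_{12}\ge m-\kappa\Delta .
\]
So some $E'$ on the segment from $E$ to $E^c$ has $\mu_-(E')=m-\kappa\Delta$. By convexity, $E'\in\mathcal C$ and $\Phi_P(E')\le\Phi_P(E)$. Also $\mu_+(E')\ge\Delta/(m-\kappa\Delta)=m+\kappa\Delta$.

Let $e^{2t}=E'_{11}/E'_{22}$, and multiply $E'$ and $E(t)$ on both sides by $\diag(e^{-t/2},e^{t/2})$. The resulting matrices share the eigenvectors $(1,\pm1)^T$, with eigenvalues $\mu_\pm(E')$ and $m\pm\kappa\Delta$, respectively. Hence $E(t)\preceq E'\preceq\Sigma$. Thus $t\in T_R$ and $\varphi(t)\le\Phi_P(E)$, and Theorem~\ref{thm:red} completes the proof.

\subsection{Proof of Corollary~\ref{cor:par}}

Coding the pairs separately gives achievability. For the converse, pass to a subsequence of codes along which the error matrix $E_\ell$ and the output second-moment matrix $\hS_\ell$ of each pair converge. Both metrics are superadditive when the source law is a product. By the converse in Appendix~\ref{app:red}, the numbers $P^{(\ell)}=\phi(\N(0,\Sigma_\ell),\N(0,\hS_\ell))$ therefore sum to at most $P$, and pair $\ell$ has distortion at least $\Phi_{P^{(\ell)}}(E_\ell)$.

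Choose $a_\ell$ from $E_\ell$ as above, and attach a remote source $S_\ell$ to each pair. Let $g_{i\ell}$ be the mean squared errors given $M$, $K$ and all the remote sources. With subadditivity of differential entropy, the proof of Lemma~\ref{lem:outer} gives \eqref{eq:o1} for each pair, and
\[
R\ge\sum_\ell R^{(\ell)},\qquad R^{(\ell)}:=\frac12\log\frac{\det\Sigma_\ell}{(1+a_\ell^TE_\ell a_\ell)g_{1\ell}g_{2\ell}}\ge0 .
\]
So pair $\ell$ satisfies \eqref{eq:o1} and \eqref{eq:o2} at sum rate $R^{(\ell)}$. The preceding converse used only these two inequalities. Hence $\Phi_{P^{(\ell)}}(E_\ell)\ge D_{{\rm sum},\ell}(R^{(\ell)},P^{(\ell)})$.

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}

Let $t$ attain the minimum in \eqref{eq:DG}, and write $E=E(t)=E_b$. Since $J_i\ge R_i>0$, both $b_i$ are positive. So $Q\succ0$, and Lemma~\ref{lem:grad} provides the gradient $W$. We have $\varphi'(t)=W_{11}E_{11}-W_{22}E_{22}$.

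If $\varphi'(t)=0$, then $t$ minimizes the convex function $\varphi$ on all of $T_R$, and Theorem~\ref{thm:sum} proves the claim. Otherwise, after exchanging the encoders if necessary, $\varphi'(t)>0$. Then $t$ is the left endpoint in \eqref{eq:DG}, so $b$ is the corner. Put $\beta_i=(EWE)_{ii}/E_{ii}$. Expanding gives
\[
\beta_1-\beta_2=\varphi'(t)\,\frac{\det E}{E_{11}E_{22}}>0 .
\]

\subsection{Choice of the Remote Source}

We claim that some admissible $a$ satisfies
\begin{equation}\label{eq:Om}
\Omega:=W-\beta_1\frac{aa^T}{1+a^TEa}\succeq0 .
\end{equation}
Equivalently, we need $\beta_1a^TW^{-1}a\le1+a^TEa$.

Let $x=Ee_1$ and $y=Wx$, so that $x^TWx=\beta_1E_{11}$. Lagrange's identity for the vectors $W^{1/2}x$ and $W^{-1/2}a$ reads
\[
\beta_1E_{11}\,a^TW^{-1}a=(a^Tx)^2+\frac{(a_1y_2-a_2y_1)^2}{\det W}.
\]
By Cauchy--Schwarz, $(a^Tx)^2\le E_{11}a^TEa$. By \eqref{eq:W}, $\det W\ge1$. It therefore suffices to arrange
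\begin{equation}\label{eq:need}
(a_1y_2-a_2y_1)^2\le E_{11}.
\end{equation}

If $y_1y_2\ge0$, the left side has infimum zero over admissible $a$. If $y_1y_2<0$, choose $a$ with $a_1|y_2|=a_2|y_1|$. The left side is then $4\kappa|y_1y_2|$. The diagonal entries of $\Sigma^{-1}$ have geometric mean $\kappa/\rho$, so
\[
y^T\Sigma^{-1}y\ge2\kappa(1+1/\rho)|y_1y_2| .
\]
By \eqref{eq:W}, $W\Sigma^{-1}W\preceq Q^{-1}$. Also $Q=\Sigma(\diag b)E$ gives $EQ^{-1}E=(\diag b)^{-1}-E$. Together with \eqref{eq:id1} and $J-J_2=R_1$, these facts yield
\[
y^T\Sigma^{-1}y\le x^TQ^{-1}x=\frac1{b_1}-E_{11}=\frac{E_{11}}{e^{2R_1}-1}.
\]
Hence
\[
4\kappa|y_1y_2|\le\frac{2\rho}{1+\rho}\cdot\frac{E_{11}}{e^{2R_1}-1}\le E_{11},
\]
where the last step is the assumption $R_1\ge r_0$. This proves \eqref{eq:need}, and so \eqref{eq:Om}.

\subsection{The Supporting Hyperplane}

Fix this $a$. The matrix $G=(E^{-1}+aa^T)^{-1}$ is diagonal, say $\diag(g_1,g_2)$. The pair $(E,g)$ satisfies \eqref{eq:o2} with equality, because $\det E=\Delta$. It also satisfies \eqref{eq:o3} with equality, because at the corner
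\[
R_1=I(S;U_1|U_2)+I(X_1;U_1|S)=\frac12\log\frac{1+a^TE_0a}{1+a^TEa}+\frac12\log\frac{v_1}{g_1}.
\]

Take any $E'\in\mathcal E(R_1,R_2)$, with $g'_1,g'_2$ from Lemma~\ref{lem:outer}. Put
\[
\delta_0=\log\frac{1+a^TE'a}{1+a^TEa},\qquad\delta_i=\log\frac{g_i'}{g_i}\quad(i=1,2).
\]
Then \eqref{eq:o2} and \eqref{eq:o3} say
\begin{equation}\label{eq:del}
\delta_0+\delta_1+\delta_2\ge0,\qquad\delta_0+\delta_1\ge0 .
\end{equation}

Apply \eqref{eq:o1} and \eqref{eq:lin} to $E'$, with $k=Ea/(1+a^TEa)$. Since $I-ka^T=GE^{-1}$, we get $\diag g'\preceq G+GE^{-1}(E'-E)E^{-1}G$. Equivalently,
\[
E'-E\succeq EG^{-1}(\diag g'-G)G^{-1}E .
\]
Take the trace against $\Omega\succeq0$, and put $\omega_i=(E\Omega E)_{ii}/g_i\ge0$. This gives
\[
\tr\Omega(E'-E)\ge\sum_{i=1}^2\omega_i(e^{\delta_i}-1)\ge\omega_1\delta_1+\omega_2\delta_2 .
\]
Since $E\Omega E=EWE-\beta_1(E-G)$, we have $\omega_1=\beta_1$ and $\omega_2=\beta_1-(\beta_1-\beta_2)E_{22}/g_2\le\beta_1$. Therefore
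\begin{align*}
\tr W(E'-E)&=\beta_1(e^{\delta_0}-1)+\tr\Omega(E'-E)\\
&\ge(\beta_1-\omega_2)(\delta_0+\delta_1)+\omega_2(\delta_0+\delta_1+\delta_2)\ge0,
\end{align*}
by \eqref{eq:del}. Convexity gives $\Phi_P(E')\ge\Phi_P(E)$, and Theorem~\ref{thm:red} completes the proof.

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\subsection{Expansion Near $Q_0$}

The matrix $Q_0$ has rank one and positive entries. We first show that the minimizer $\hS_0$ in \eqref{eq:Phi} at $E_0$ is unique, is positive definite, and has positive entries.

For $W_2$ or $P=0$, this follows from \eqref{eq:geo}, with $\theta>0$ and $V=Q_0/\sqrt{\tr\Sigma Q_0}$. For KL with $P>0$, a minimizer is positive definite and satisfies
\[
I-\frac{Q_0}{\sqrt{\tr\hS_0Q_0}}=\nu(\hS_0^{-1}-\Sigma^{-1})
\]
for some $\nu\ge0$. The off-diagonal entry shows that $\nu>0$ and $(\hS_0^{-1})_{12}<0$. Thus $\hS_0$ has positive entries. It is unique because the Lagrangian is strictly convex.

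Put $c_0=2\sqrt{\det\hS_0/\tr\hS_0Q_0}$. Suppose that $Q_r\to Q_0$, that $Q_r\le Q_0+O(r)$ entrywise, and that $\det Q_r\le(\zeta+o(1))r$. The corresponding minimizers $\hS_r$ tend to $\hS_0$, so they eventually have positive entries. By \eqref{eq:F},
\[
F(Q_r,\hS_r)^2\le F(Q_0,\hS_r)^2+2\sqrt{\zeta r\det\hS_0}+o(\sqrt r).
\]
Since $\hS_r\in\mathcal S_P$, it follows that
\begin{equation}\label{eq:exp}
\Phi_P(\Sigma-Q_r)\ge D_0-c_0\sqrt{\zeta r}+o(\sqrt r).
\end{equation}
If $Q_r=Q_0+O(r)$ and $\det Q_r=(\zeta+o(1))r$, then using $\hS_0$ in \eqref{eq:Phi} shows that \eqref{eq:exp} is an equality.

Set $\zeta^*=2q\det\Sigma$ and $c=c_0\sqrt{\zeta^*}$. For $P=0$ we have $\hS_0=\Sigma$ and $\tr\Sigma Q_0=q(\Sigma^3)_{22}/\Sigma_{22}$, which gives the stated $c$. We compute determinants from
\begin{equation}\label{eq:det}
\det Q=(u^TQu)\,Q_{22}-(u^TQe_2)^2 .
\end{equation}

\subsection{Converse}

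Let $\Sigma-Q_r$ minimize $\Phi_P$ over $\mathcal E(r,R_2)$. By \eqref{eq:d}, the diagonal entries of $Q_r$ are at most those of $Q_0$ plus $O(r)$. The same holds for the off-diagonal entry, because $Q_{12}\le\sqrt{Q_{11}Q_{22}}$ with equality at $Q_0$.

Since $u^TX$ is independent of $X_2$, any code has $I(u^T\bX;M|K)\le H(M_1|\bX_2,K)$. Hence $u^TQ_ru\le\sigma^2(1-e^{-2r})$, and \eqref{eq:det} gives $\det Q_r\le(\zeta^*+o(1))r$.

These bounds show that each limit point of $Q_r$ is $\tau Q_0$ for some $\tau\le1$. Since $\Phi_P(\Sigma-Q_r)\le D_0$, Lemma~\ref{lem:grad} forces $\tau=1$. So \eqref{eq:exp} applies with $\zeta=\zeta^*$.

\subsection{Gaussian Berger--Tung Coding}

By Proposition~\ref{prop:arc}, we may assume $J=r+R_2$ and $J_2\ge R_2$. Then \eqref{eq:id1} gives $b_1=O(r)$, so $Q_b=Q_0+O(r)$. By \eqref{eq:id2}, $\det Q_b\le(\chi(R_2)\zeta^*+o(1))r$, with equality at the corner. Now \eqref{eq:exp} and its equality case give the expansion of $D_{\rm G}$.

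\subsection{Achievability}

Fix $\xi,s>0$. On a fraction $\alpha=r/\xi$ of the samples, use the corner for $(\xi,s)$. On the rest, use the corner for $(0,(R_2-\alpha s)/(1-\alpha))$. The average rates are $(r,R_2)$, and the average matrix is $Q_r=Q_0+O(r)$. By \eqref{eq:id2} and \eqref{eq:det},
\[
\det Q_r=\zeta^*\chi(s)\,\frac{1-e^{-2\xi}}{2\xi}\,r+O(r^2).
\]
Theorem~\ref{thm:red} gives $D(r,R_2,P)\le\Phi_P(\Sigma-Q_r)$. Apply the equality case of \eqref{eq:exp}, and then let $\xi\to0$ and $s\to\infty$.

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

Here $\Phi_0(E)=2\tr\Sigma-2F(Q,\Sigma)$. Take a mixture at rates $(r,R_2)$, and let a bar denote the average with weights $\alpha_j$. Put $s_j=R_1^j+R_2^j$ and
\[
\psi(s)=e^{-2s}-e^{-2R_2}+2e^{-2R_2}(s-R_2).
\]
The function $\psi$ is convex and nonnegative. It vanishes only at $R_2$ and grows linearly. Let $\bar\psi$ and $\bar\chi$ be the averages of $\psi(s_j)$ and $\chi(s_j)$.

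Since $(Q_{b^j})_{22}\le\Sigma_{22}(1-e^{-2s_j})$ and $\bar s\le r+R_2$, we have $\bar Q_{22}\le\Sigma_{22}(q+2r-\bar\psi)$. The mixture is achievable, so \eqref{eq:d} gives $\bar Q_{11}\le\Sigma_{11}(\rho^2q+2r)$. With $\bar Q_{12}\le\sqrt{\bar Q_{11}\bar Q_{22}}$, we obtain
\begin{equation}\label{eq:trace}
\tr\Sigma\bar Q\le\tr\Sigma Q_0+O(r)-\Sigma_{22}^2\,\bar\psi .
\end{equation}
The $O(r)$ term is uniform over mixtures. For unit variances it is also uniform over $\rho\in[\frac12,1)$.

\subsection{Ordinary Time Sharing}

Every test channel satisfies $Q_b\succeq Q_{(0,b_2)}$, so $\tr\Sigma Q_b\ge(1-e^{-2J_2})(\Sigma^3)_{22}/\Sigma_{22}$. Combine this with \eqref{eq:F}, \eqref{eq:id2} and the inequality $\sqrt{A+2B}\le\sqrt A+B/\sqrt A$. The result is
\[
2F(Q_{b^j},\Sigma)\le2\sqrt{\tr\Sigma Q_{b^j}}+c\sqrt{\chi(s_j)R_1^j}\,,
\]
which holds trivially when $\det Q_{b^j}=0$. Average over $j$, using Jensen's inequality, Cauchy--Schwarz and \eqref{eq:trace}. For a constant $c'>0$, we get
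\[
\sum_j\alpha_j\Phi_0(E_{b^j})\ge D_0-O(r)+c'\bar\psi-c\sqrt{\bar\chi\,r}.
\]
If the left side is at most $D_0$, then $\bar\psi=O(\sqrt r)$. The values $s_j$ then concentrate at $R_2$, so $\bar\chi\le\chi(R_2)+o(1)$. With $D_{\rm ts}\le D_{\rm G}$, this gives the expansion of $D_{\rm ts}$. The expansion of $D_{\rm mix}$ holds because the code in Appendix~\ref{app:low} is a mixture.

\subsection{Gaussian Mixtures at High Correlation}

Now $\sigma^2=\det\Sigma=\epsilon$ and $\tr\Sigma Q_0=q(1+3\rho^2)$. Put $\Lambda=\log(1/\epsilon)$, so that $\epsilon^2=r\Lambda$. Implied constants depend only on $R_2$.

By \eqref{eq:id2}, $u^TQ_{b^j}u\le\epsilon\chi(s_j)\min\{1,2R_1^j\}$. If $s_j\le\Lambda/4$, then $\chi(s_j)\le\epsilon e^{2s_j}\le\sqrt\epsilon$. The other indices have total weight $O(\bar\psi/\Lambda)$. Hence \eqref{eq:det} gives
\[
\det\Sigma\det\bar Q\le\epsilon\,u^T\bar Qu\le2\epsilon^{5/2}r+O(\epsilon^2\bar\psi/\Lambda)=O(r^2+r\bar\psi).
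\]
By the arithmetic-geometric mean inequality, $2\sqrt{\det\Sigma\det\bar Q}\le O(r)+\bar\psi$. Adding \eqref{eq:trace} gives $F(\bar Q,\Sigma)^2\le\tr\Sigma Q_0+O(r)$. Thus $D_0-D_{\rm mix}(r,R_2)\le C_1r$.

\subsection{A Code with Modulo Structure}

We use a one-bit form of the idea in \cite{KM,KP}. Let $K$ be uniform on $[0,2\pi]$, and set
\[
M_1=\sgn\sin(X_1/\sqrt\epsilon+K),\qquad M_2=\sgn\cos(\rho X_2/\sqrt\epsilon+K).
\]
The variable $N=u^TX/\sqrt\epsilon=(X_1-\rho X_2)/\sqrt\epsilon$ is standard Gaussian. Averaging over $K$ gives the triangle wave $\Ex[M_1M_2|X]=\frac2\pi\arcsin(\sin N)$. By Gaussian integration by parts,
\[
c_1:=\Ex[NM_1M_2]=\tfrac2\pi\Ex[\sgn\cos N]\ge\tfrac2\pi\big(2\Pr\{|N|<\pi/2\}-1\big)>0 .
\]
By Cauchy--Schwarz, the matrix $Q'$ of this code satisfies $u^TQ'u\ge c_1^2\epsilon$.

Use this code on a fraction $\alpha=r/\log2$ of the samples. On the rest, use the corner for $(0,(R_2-r)/(1-\alpha))$. The average rates are $(r,R_2)$, and the average matrix is $Q=\tau Q_0+\alpha Q'$ with $\tau=1+O(r)$. Thus $\tr\Sigma Q\ge\tr\Sigma Q_0-O(r)$.

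By \eqref{eq:det} and $\det Q'\ge0$, we have $\det Q\ge\tau q\alpha c_1^2\epsilon$. So $\sqrt{\det\Sigma\det Q}$ is at least a positive constant times $\epsilon\sqrt r=r\sqrt\Lambda$. Now \eqref{eq:F} and Theorem~\ref{thm:red} give $D_0-D(r,R_2,0)\ge C_2r\sqrt\Lambda$ for all small $\epsilon$.

\end{document}
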